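# LIMITS TO GLOBAL MINIMIZATION VIA MONTE CARLO: ANNEALED STOCHASTIC APPROXIMATION WITH CORRELATED SAMPLING NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Annealing algorithms $X_{n+1}=X_n+a_nY_n$, $a_n=A_0/\log(n+A_1)$, are considered on an interval, for large $A_0$. The step $Y_n$ is computed from bounded samples of the derivative of the objective by a randomized rule which does not depend on $n$ or $X_n$. The rule is assumed to be light tailed and non-degenerate, to descend on average, and to have a memory which is either finite and irreducible or contracting.

For independent samples, such a rule can find the global minimum whatever the noise law. We prove that none can do so for correlated samples. If the samples are modulated, however weakly, by a two-state Markov chain, then the correlation times at which a given rule always succeeds have a finite sum. At any other correlation, some objective keeps the iterates near its *maximum*. Conversely, any finite set of correlations can be accommodated. For Markov noise with Doeblin constant $1/\tau$, the least sampling cost of uphill motion compatible with a small error $\delta$ is of exact order $\tau\log(1/\delta)$. A version of this lower bound holds for algorithms with unrestricted memory.

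**Key words.** stochastic approximation, simulated annealing, correlated noise, large deviations, lower bounds

## 1. Introduction

Kushner [1] analyzed the recursion

$$X_{n+1}=X_n+a_nb(X_n,\xi_n)+a_n\sigma(X_n)\psi_n,\qquad a_n=A_0/\log(n+A_1).\tag{1.1}$$

Here $-b(x,\xi_n)$ is a sample of the gradient of an objective $B$, and the $\psi_n$ are added Gaussian variables. He emphasized correlated $\xi_n$, such as come from a system in continuous operation. He also observed that (1.1) need not favor the global minimum. His remedy is to cycle through $m$ chosen values of the noise. It requires control of the noise, and it becomes exact only as $m\to\infty$.

Can the defect be removed by processing the samples better? One might batch, filter or clip them, use momentum, or adapt the added noise to their observed variance. We consider the general form

$$X_{n+1}=\Pi(X_n+a_nY_n),\qquad (Y_n,Z_{n+1})=F(Z_n,g_{nm+1},\dots,g_{nm+m},\psi_n).\tag{1.2}$$

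The $g_i$ are samples of $B'(X_n)$, $Z_n$ is a memory, the $\psi_n$ are i.i.d. with any law, and $\Pi$ is the projection on $[0,1]$. For independent samples a suitable $F$ does remove the defect. We show that, under the assumptions of Section 2, no $F$ removes it for correlated samples, and we determine how small it can be made.

Section 3 locates the iterates for large $n$. Section 4 treats noise driven by a two-state chain with correlation $\rho$. The set $R$ of values of $\rho$ at which a given rule always succeeds satisfies

$$\sum_{\rho\in R}\frac{1+\rho}{1-\rho}\le Q_0^2,$$

where $Q_0<\infty$ measures the number of independent samples that the rule uses in going uphill. Every finite set is contained in $R$ for some rule. In Section 5, the best error attainable at uphill cost $Q$, over chains with Doeblin constant $1/\tau$, is shown to be $\exp(-\Theta(Q/\tau))$ for large $Q/\tau$. It is attained by thinning the samples. Section 6 gives a lower bound for arbitrary algorithms.

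Gelfand and Mitter [2] obtain global convergence by making the gain negligible compared with the temperature, so their rule changes with $n$. Azizian et al. [3] describe how independent noise changes the minimum selected by constant-gain stochastic gradient descent. An acceptance probability or switching rate which is suitably linear in the sample is unaffected by independent noise. This idea is due to Kennedy and Kuti [4], and a related one underlies the subsampled zig-zag process [5]; see [6] for annealing with such processes. Our step distribution is a bounded variant of the zig-zag step, and no novelty is claimed for the independent case.

Lower bounds proportional to the mixing time are known for convex optimization with Markov data [7], [8], and [8] shows that thinning is nearly optimal for least squares. Lower bounds for sampling with independent stochastic gradients appear in [9]. Those results concern rates of convergence. The present ones concern an error in the limit, which no rule in the class avoids.

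## 2. Definitions and Assumptions

A *problem* consists of an irreducible aperiodic finite Markov chain $\{\zeta_i\}$, with transition matrix $P$ and invariant law $\pi$, and a kernel which assigns a law on $[-1,1]$ to each pair $(x,\zeta)$. The mean $\mu(x,\zeta)$ of this law is smooth in $x\in[0,1]$. Given the chain and the past, the $i$th sample, if taken at $x$, has the law assigned to $(x,\zeta_i)$. The chain is not observed. For a vector $\mu=(\mu(\zeta))$ put $p(\mu)=\sum\pi(\zeta)\mu(\zeta)$. The objective is

$$B(x)=\int_0^xp(\mu(y,\cdot))\,dy .$$

The lower bounds use only *test problems*. In these $|\mu|\le1/4$, and the samples have density

$$\tfrac12\big(1+3\mu(x,\zeta)g\big),\qquad |g|\le1.\tag{2.1}$$

The density is at least $1/8$. By the quantile transformation, a sample can thus be written $-b(x,\xi_i)$, with $\xi_i$ bounded and $b$ Lipschitz in $x$, as in [1].

A *rule* is a batch size $m$, a measurable map $F$ as in (1.2), and a law for the $\psi_n$. The $\psi_n$ are independent of the sampling noise. All rules are required to satisfy the following.

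**A2.1.** $\sup_{z,g_1,\dots,g_m}Ee^{\alpha Y}<\infty$ for each real $\alpha$.

**A2.2.** One of the following holds.

(a) The memory takes $K<\infty$ values, and $\{Z_n\}$ is irreducible when the samples are i.i.d. uniform on $[-1,1]$.

(b) The memory lies in a compact metric space. For fixed samples and $\psi$, the map $Z_n\mapsto Y_n$ has Lipschitz constant at most $L$, and $Z_n\mapsto Z_{n+1}$ has Lipschitz constant at most $\theta<1$.

**A2.3.** (Non-degeneracy.) For i.i.d. uniform samples, $\liminf_n n^{-1}\log E\exp(\alpha\sum_{j<n}Y_j)$ tends to $\infty$ as $|\alpha|\to\infty$.

**A2.4.** (Descent.) For i.i.d. samples with density (2.1) and mean $\pm1/8$, the long run mean step has the sign $\mp$.

Algorithm (1.1) with constant $\sigma>0$ is a rule. Case (b) allows the exponential moving averages of the samples used in momentum and Adam-type methods. Condition (A2.3) holds whenever $Y_n$ contains an additive non-degenerate Gaussian term which is independent of everything else.

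The *error* of a rule on a problem is

$$\limsup_{A_0\to\infty}\ \sup\ \limsup_{N\to\infty}\ \frac1N\sum_{n<N}EB(X_n)-\min B,$$

where the supremum is over initial states. The rule *solves* the problem if the error is zero. We write $\operatorname{osc}B=\max B-\min B$.

Fix a chain, and let the samples have the law (2.1) with a vector $\mu$ which does not depend on $x$. Put $W_n=(Z_n,\zeta_{nm})$ and

$$T\phi(w)=E\big[e^{\alpha Y_0}\phi(W_1)\mid W_0=w\big].$$

The operator $T=T(\alpha,\mu)$ acts on Lipschitz functions. In case (a) it is a matrix.

**Lemma 1.** *The spectral radius $\lambda(\alpha,\mu)$ of $T$ is a simple isolated eigenvalue. It has a positive eigenfunction $r$ and a nonnegative eigenmeasure. If $r$ is normalized to be 1 at a fixed point, then $\lambda$ and $r$ are real analytic in $(\alpha,\mu)$. Moreover,*

$$H(\alpha,\mu):=\log\lambda(\alpha,\mu)=\lim_n\frac1n\log E\exp\Big(\alpha\sum_{j<n}Y_j\Big)\tag{2.2}$$

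*for any initial state. This function is strictly convex in $\alpha$ and tends to $\infty$ as $|\alpha|\to\infty$.*

**Proof.** In case (a), the positive entries of $T$ are those of the Kronecker product of an irreducible matrix with the primitive matrix $P^m$. So $T$ is irreducible, and the Perron–Frobenius theorem applies.

In case (b) we use the standard cone argument [10], [11]. Let $\mathcal K_b$ be the cone of $\phi\ge0$ with $\phi(z,\zeta)\le e^{b\,d(z,z')}\phi(z',\zeta)$ for all $z,z',\zeta$. Using the same inputs from $z$ and $z'$ shows that $T\mathcal K_b\subset\mathcal K_{b'}$, where $b'=\theta b+|\alpha|L$. Take $b$ so large that $b'<b$.

If $P^{mk}>0$, then (A2.1) gives $c\max\phi\le T^k\phi\le C\max\phi$ on $\mathcal K_b$, with $c>0$. Hence $T^k\mathcal K_b$ has finite diameter in the Hilbert metric of $\mathcal K_b$. By Birkhoff's theorem, $T^k$ is a strict contraction in that metric. On $\mathcal K_b$ the Lipschitz and supremum norms are comparable, and every Lipschitz function is a difference of two elements of $\mathcal K_b$ of comparable norm. Thus $\lambda^{-n}T^n$ converges geometrically in norm to a positive projection of rank one.

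In both cases $T$ is polynomial in $\mu$ and entire in $\alpha$. A simple isolated eigenvalue and its eigenfunction are then analytic [12]. Positivity of $r$ gives (2.2), and hence convexity. The density (2.1) is at least a quarter of the uniform density, so $H(\alpha,\mu)\ge H(\alpha,0)-m\log4$. Now (A2.3) gives the growth at infinity. An analytic convex function which is not affine is strictly convex. Q.E.D.

Since $\lambda(0,\mu)=1$, the function

$$J(\alpha,\mu)=(\lambda(\alpha,\mu)-1)/\alpha$$

is continuous and strictly increasing in $\alpha$, and it changes sign. Let $v(\mu)$ be its zero, which is continuous in $\mu$. The value $J(0,\mu)$ is the long run mean step, so $v(\mu)$ has the opposite sign. For a test problem define

$$V(x)=\int_0^xv(\mu(y,\cdot))\,dy .$$

When $v(\mu)>0$, define the *uphill cost*

$$Q(\mu)=\frac{m}{v(\mu)\,H_\alpha(v(\mu),\mu)}\in(0,\infty).\tag{2.3}$$

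It is unchanged if the steps are rescaled. The definition is motivated by the action functional of [1]. At gain $a$, the cheapest climb over a distance $d$ has velocity $H_\alpha(v,\mu)$. It has probability about $e^{-vd/a}$ and uses $md/(aH_\alpha)$ samples. Thus $Q$ counts samples per unit of log-probability. The proofs use only (2.3), and Section 6 gives a bound on an actual number of samples.

## 3. Asymptotic (Large Time) Location of $\{X_n\}$

**Theorem 1.** *For any rule, any test problem, any initial state and any $A_0>\operatorname{osc}V$,*

$$\frac1N\sum_{n<N}EV(X_n)\to\min V .$$

**Proof.** *Part 1.* We construct a perturbed Liapunov function. Write $x$ for the argument $\mu(x,\cdot)$, and extend $\mu$ to the real line by $\mu(x,\cdot)=\mu(\Pi x,\cdot)$. Let $x^*$ minimize $V$ on $[0,1]$, and fix $\eta>0$. Since $r\equiv1$ at $\alpha=0$, the function $\chi=(r-1)/\alpha$ is continuous in $(\alpha,x,w)$. Put

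$$\alpha^\pm(x)=v(x)\mp\eta,\qquad U^\pm(x)=\int_{x^*}^x\alpha^\pm(y)\,dy,$$

$$\Phi_a^\pm(x,w)=\pm\Big[\frac1a\int_{x^*}^xe^{U^\pm(y)/a}dy+e^{U^\pm(x)/a}\chi(\alpha^\pm(x),x,w)\Big].$$

Let $(Y,W')$ be the outcome of one step from $(x,w)$, and write $\alpha=\alpha^\pm(x)$. As $a\to0$,

$$e^{-U^\pm(x)/a}\big[\Phi_a^\pm(x+aY,W')-\Phi_a^\pm(x,w)\big]\to\pm\Big[\int_0^Ye^{\alpha y}dy+e^{\alpha Y}\chi(\alpha,x,W')-\chi(\alpha,x,w)\Big].$$

The convergence is uniform for bounded $Y$, and both sides are bounded by $Ce^{C|Y|}$. By (A2.1) the expectations converge, uniformly in $(x,w)$.

For $\alpha\ne0$ the last bracket equals $(e^{\alpha Y}r(W')-r(w))/\alpha$. The limit of the expectations is therefore $\pm r(w)J(\alpha^\pm(x),x)$, and by continuity this also holds at $\alpha=0$. By compactness this limit is at most $-2c$ for some $c>0$.

*Part 2.* Let $\Phi_a=\Phi_a^+$ for $x\ge x^*$ and $\Phi_a=\Phi_a^-$ for $x<x^*$. Define $U$ in the same way, so that

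$$U(x)=V(x)-V(x^*)-\eta|x-x^*| .$$

Outside $[0,1]$, $\partial_x\Phi_a^\pm=\pm a^{-1}e^{U^\pm/a}r$. So if a step stays on one side of $x^*$, the projection can only lower $\Phi_a$. If it changes sides, then $x+aY$ and its projection are within $a|Y|$ of $x^*$, and at such points $|\Phi_a^\pm|\le Ce^{C|Y|}$. Hence, for large $n$,

$$E\big[\Phi_{a_n}(X_{n+1},W_{n+1})-\Phi_{a_n}(X_n,W_n)\big]\le C-c\,Ee^{U(X_n)/a_n}.\tag{3.1}$$

On $[0,1]$, both $\Phi_a$ and its derivative with respect to $1/a$ are $O(a^{-1}e^{\operatorname{osc}V/a})$. This is $o(n)$ for $a_{n+1}\le a\le a_n$. Also $1/a_{n+1}-1/a_n=O(1/n)$. Thus the first $a_n$ in (3.1) may be replaced by $a_{n+1}$, with error $o(1)$. Summation gives

$$\limsup_N\frac1N\sum_{n<N}Ee^{U(X_n)/a_n}\le C/c .$$

Now $U\ge\eta$ wherever $V\ge\min V+2\eta$, and $a_n\to0$. So the mean fraction of time spent in that set tends to zero. Q.E.D.

The next lemma turns a local discrepancy between $v$ and $p$ into a global failure. The device is the ratchet produced by a periodically varying temperature [13].

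**Lemma 2.** *Fix a rule, a chain, and a compact convex set $\mathcal C$ of vectors $\mu$ with entries in $[-1/4,1/4]$. Suppose that the convex hull of $\{(p(\mu),v(\mu)):\mu\in\mathcal C\}$ contains a point $(\bar p,\bar v)$ with $\bar p\bar v<0$. Then for each $\eta>0$ there is a test problem with $\mu(x,\cdot)\in\mathcal C$ and $\operatorname{osc}B\ge|\bar p|-\eta$ such that*

$$\liminf_N\frac1N\sum_{n<N}EB(X_n)\ge\max B-\eta$$

*for all initial states and all $A_0>\operatorname{osc}V$. In particular, the supremum of the error over such problems is at least $|\bar p|$.*

**Proof.** Write $(\bar p,\bar v)$ as a finite convex combination. Choose a smooth curve $\mu^*(\cdot)$ in $\mathcal C$, of period one, which rests at the corresponding vectors for nearly the prescribed fractions of the period. The averages $p',v'$ of $p,v$ along it can be made as close as desired to $\bar p,\bar v$.

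Put $\mu(x,\cdot)=\mu^*(jx)$. As $j\to\infty$, $B(x)\to p'x$ and $V(x)\to v'x$ uniformly. Since $p'v'<0$, the minimizers of $V$ approach the end point at which $p'x$ is largest. Apply Theorem 1. Q.E.D.

## 4. The Exact Minimization Problem

Fix $s_0\in(0,1/8]$, as small as desired. For $\rho\in(-1,1)$, let $\zeta_i=\pm1$ be the symmetric chain with $E[\zeta_{i+1}\mid\zeta_i]=\rho\zeta_i$. Its integrated correlation time is $(1+\rho)/(1-\rho)$. Let $\mathcal T(\rho)$ be the class of test problems for this chain with

$$\mu(x,\zeta)=B'(x)+s(x)\zeta,\qquad|B'|\le1/8,\quad0\le s\le s_0 .$$

Let $Q_0$ be the uphill cost for i.i.d. samples with density (2.1) and mean $1/8$. It is defined, by (A2.4).

**Theorem 2.** *Let a rule satisfy (A2.1)–(A2.4), and let $R$ be the set of $\rho$ for which it solves every problem in $\mathcal T(\rho)$.*

*(a) We have*

$$\sum_{\rho\in R}\frac{1+\rho}{1-\rho}\le Q_0^2.\tag{4.1}$$

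*In particular, $R\cap[0,1)$ is finite, and $R$ contains no sufficiently small $\rho\neq0$.*

*(b) Under (A2.2)(a), $R$ has at most $m(K+1)-1$ points. If $K=1$, it does not contain $m$ distinct nonzero points with $\sum_j\arcsin|\rho_j|<\pi/2$.*

*(c) If $\rho\notin R$ and $\eta>0$, then there is a problem in $\mathcal T(\rho)$, with $B$ not constant, such that*

$$\liminf_N\frac1N\sum_{n<N}EB(X_n)\ge\max B-\eta\operatorname{osc}B$$

*for all large $A_0$ and all initial states.*

**Remark.** The idea is that a successful rule can climb only when its samples are biased, since the probability of a climb must depend on the slope. The bias puts an atom at frequency zero in the spectral measure of the samples seen during a climb. Success at $\rho$ forces a Herglotz transform of that measure to take a prescribed value at $\rho$. The atom limits how often this can happen.

**Proof.** *Part 1.* Fix $\rho$, and write $v(p,s)$ for $v(\mu)$ when $\mu=p+s\zeta$. Let $\Gamma$ be the convex hull of the points $(p,v(p,s))$ with $|p|\le1/8$, $0\le s\le s_0$. By (A2.4), $\Gamma$ has a point in the open first quadrant and one in the open third quadrant.

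Suppose that $\Gamma$ has no point with $pv<0$. Then the segment joining these two points passes through the origin. If $\Gamma$ had a point off the line containing the segment, it would contain a half disc centered at the origin and bounded by that line. Such a half disc has points with $pv<0$. Hence

$$v(p,s)=cp\quad\text{for all }p,s,\text{ with some }c>0.\tag{4.2}$$

In that case $V=cB$, and $\rho\in R$ by Theorem 1. In the other case Lemma 2 gives the conclusion of (c), and $\rho\notin R$. This proves (c), and shows that $\rho\in R$ is equivalent to (4.2).

*Part 2.* We may assume that $R$ is not empty. Then $v(p,0)=cp$, where $c$ does not depend on $\rho$. Fix $p=1/8$ and $\alpha=c/8$. In this part, $E$ refers to i.i.d. samples with density (2.1) and mean $p$. Put

$$f_i=\frac{3g_i}{1+3pg_i},\qquad\text{so that }|f_i|\le5 .$$

Changing the mean of $g_i$ from $p$ to $p+t$ multiplies its density by $1+tf_i$.

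Let $A\phi(z)=E_z[e^{\alpha Y_0}\phi(Z_1)]$. Define $A_i$ and $A_{ij}$ by inserting the factors $f_i$ and $f_if_j$ in this expectation. The spectral radius of $A$ is 1. Let $Ar=r$, $\ell A=\ell$ and $\ell r=1$.

Define a law $\tilde P$ as follows. Give $Z_0$ the distribution $r(z)\ell(dz)$, and weight the first $n$ steps by $\exp(\alpha\sum_{j<n}Y_j)\,r(Z_n)/r(Z_0)$. Under $\tilde P$ the batches form a stationary sequence. After a uniformly random shift in $\{0,\dots,m-1\}$, the sequence $\{f_i\}$ is stationary, with mean and second moments

$$\bar f=\frac1m\sum_{i=1}^m\ell A_ir,\qquad\gamma_k=\frac1m\sum_{i=1}^m\tilde Ef_if_{i+k}.$$

For i.i.d. samples, first order perturbation gives $\partial_p\lambda=m\bar f$. Differentiating the identity $\lambda(cp,p)=1$ gives $\partial_p\lambda=-c\,\partial_\alpha\lambda$. By (2.3),

$$|\bar f|=8/Q_0.\tag{4.3}$$

Now let $\mu=p+s\zeta$. Then

$$T\phi(z,\zeta_0)=E\Big[e^{\alpha Y_0}\prod_{i=1}^m(1+s\zeta_if_i)\,\phi(Z_1,\zeta_m)\Big],$$

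where the chain is independent of the samples. Write $\phi=\phi_0(z)+\zeta\phi_1(z)$. In these coordinates the blocks of $T$ are

$$T_{00}=A+s^2\sum_{i<j}\rho^{j-i}A_{ij}+O(s^3),\qquad T_{01}=s\sum_i\rho^{m-i}A_i+O(s^2),$$

$$T_{10}=s\sum_j\rho^jA_j+O(s^2),\qquad T_{11}=\rho^mA+O(s).$$

Normalize the leading eigenfunction by $\ell\phi_0=1$. Then $\phi_0\to r$ as $s\to0$, and $\phi_1=(\lambda-T_{11})^{-1}T_{10}\phi_0$. Applying $\ell$ to $\lambda\phi_0=T_{00}\phi_0+T_{01}\phi_1$ gives $\lambda=1+ms^2D(\rho)+o(s^2)$, where

$$mD(\rho)=\sum_{i<j}\rho^{j-i}\ell A_{ij}r+\sum_{i,j}\rho^{m-i+j}\,\ell A_i(I-\rho^mA)^{-1}A_jr.\tag{4.4}$$

We have $\ell A_{ij}r=\tilde Ef_if_j$ and $\ell A_iA^nA_jr=\tilde Ef_if_{(n+1)m+j}$. Expanding the inverse therefore yields

$$D(\rho)=\sum_{k\ge1}\gamma_k\rho^k.$$

If $\rho\in R$, then (4.2) gives $\lambda=1$ for $0\le s\le s_0$. Hence $D$ vanishes on $R$.

*Part 3.* Let $\sigma$ be the nonnegative symmetric measure on the circle with Fourier coefficients $\gamma_k$. It is the sum of $\bar f^2\delta_0$ and the spectral measure of the centered sequence. For complex $|z|<1$, put

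$$G(z)=\gamma_0+2D(z)=\int\frac{1+ze^{it}}{1-ze^{it}}\,\sigma(dt),\qquad\varphi(z)=\frac{G(z)-\gamma_0}{G(z)+\gamma_0}.$$

Since $\operatorname{Re}G>0$, the function $\varphi$ is analytic and bounded by 1. It vanishes on $R$. For real $x\in(0,1)$, $G(x)\ge\bar f^2(1+x)/(1-x)$. Therefore

$$1-\varphi(x)=\frac{2\gamma_0}{G(x)+\gamma_0}\le\frac{2\gamma_0}{\bar f^2}\,\frac{1-x}{1+x}.\tag{4.5}$$

We now argue as in Julia's lemma. Let $\rho_1,\dots,\rho_d$ be distinct points of $R$. By the Schwarz lemma, as $x\uparrow1$,

$$\varphi(x)\le\prod_j\frac{x-\rho_j}{1-\rho_jx}=1-(1-x)\sum_j\frac{1+\rho_j}{1-\rho_j}+o(1-x).$$

Comparison with (4.5) bounds the sum by $\gamma_0/\bar f^2$. By (4.3) this is at most $25Q_0^2/64$, which proves (a).

*Part 4.* Under (A2.2)(a), formula (4.4) shows that $D(\rho)\det(I-\rho^mA)$ is a polynomial of degree at most $m(K+1)-1$. It is not identically zero, since $D(x)\to\infty$ as $x\uparrow1$. This gives the first assertion of (b).

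If $K=1$, the batches are independent under $\tilde P$. For $k\ge m$, $\gamma_k$ is then the cyclic autocorrelation of $(\tilde Ef_1,\dots,\tilde Ef_m)$. So $\gamma_k=\sum_{\omega^m=1}d_\omega\omega^k$ for these $k$, with $d_\omega\ge0$ and $d_1=\bar f^2>0$. It follows that $D(\rho)-\sum_\omega d_\omega/(1-\omega\rho)$ is a polynomial of degree less than $m$.

The divided difference of $D$ at the $m+1$ points $0,\rho_1,\dots,\rho_m$ is thus

$$\sum_\omega d_\omega\prod_{j=1}^m(1-\omega\rho_j)^{-1}.$$

Since $|\arg(1-\omega\rho_j)|\le\arcsin|\rho_j|$, this has positive real part under the condition in (b). As $D(0)=0$, the function $D$ cannot vanish at all the $\rho_j$. Q.E.D.

We next construct rules which succeed at prescribed correlations. Let $q(z)=\sum_{i=1}^mq_iz^i$ be a real polynomial with $q(1)=1$, and put $\|q\|=\sum|q_i|$. The *$q$-rule* has no memory. It forms $\hat g=\|q\|^{-1}\sum q_ig_i$ from the current batch and draws $Y$ from the density

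$$\tfrac12\big[1-\hat g\,\operatorname{sign}(y)(1-|y|)\big],\qquad|y|\le1 .$$

Direct integration gives

$$E[e^{\alpha Y}\mid\hat g]=1+(\alpha-\hat g)h(\alpha),\qquad h(\alpha)=\frac{\sinh\alpha-\alpha}{\alpha^2},\qquad\frac{h(\alpha)}\alpha\ge\frac16.\tag{4.6}$$

The rule satisfies (A2.1)–(A2.4). Its matrix $T$ depends on the sample laws only through their means, and has the same positive entries as $P^m$. Thus Lemma 1 and Theorem 1 hold for it on *all* problems. The row sums of $T$ are

$$1+\Big(\alpha-\frac{(q(P)\mu)(\zeta)}{\|q\|}\Big)h(\alpha).\tag{4.7}$$

**Theorem 3.** *Let $\rho_1,\dots,\rho_{m-1}\in(-1,1)$ and $q(z)=z\prod_j(z-\rho_j)/(1-\rho_j)$. The $q$-rule solves every problem for which $P$ is diagonalizable with eigenvalues in $\{1,0,\rho_1,\dots,\rho_{m-1}\}$. In particular, its set $R$ contains $0,\rho_1,\dots,\rho_{m-1}$.*

**Proof.** For such $P$, every entry of $q(P)\mu$ equals $p(\mu)$. The row sums (4.7) are then equal, and their common value is $\lambda$. So $v=p/\|q\|$ and $V=B/\|q\|$. Apply Theorem 1. Q.E.D.

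The case $m=1$ covers independent noise. By Theorems 2(b) and 3, the least batch size with which a memoryless rule can handle $d$ given nonzero correlations is exactly $d+1$, provided that $\sum_j\arcsin|\rho_j|<\pi/2$.

## 5. The Approximate Minimization Problem

Let $\tau\ge4$. Let $\mathcal D(\tau)$ be the class of problems whose chain satisfies $P(\zeta,\cdot)\ge\tau^{-1}\nu(\cdot)$ for all $\zeta$ and some probability $\nu$. No bound is placed on the number of states or on the derivatives of $\mu$.

The *reference noise* uses the chain on $\{-1,1\}$ which switches with probability $2/\tau$, and the density (2.1) with $\mu=(1+\zeta)/8$. Its mean is $1/8$. For a given rule, let $v_+$ be its value of $v$ and, if $v_+>0$, let $Q$ be its uphill cost.

**Theorem 4.** *Let $\delta$ be the supremum of the error of a rule over $\mathcal D(\tau)$.*

*(a) For every rule satisfying (A2.1)–(A2.4), either $\delta\ge1/8$, or $v_+>0$ and*

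$$\delta\ge10^{-5}e^{-40Q/\tau}.$$

*(b) For $m\ge5\tau$, the $q$-rule with $q(z)=z^m$ has $\delta\le2e^{-m/\tau}$ and $Q\le2000m$.*

*Consequently, for $0<\delta\le10^{-10}$, the infimum of $Q$ over rules with error at most $\delta$ lies between two absolute positive multiples of $\tau\log(1/\delta)$.*

The lower bound requires a second noise, which has a different mean but can cheaply imitate the reference noise. Inserting long bursts would violate the Doeblin condition. Instead, we give extra weight to the long runs which occur anyway.

**Lemma 3.** *For each integer $k\ge1$ there are numbers $t,\Lambda,\beta$ with*

$$t\ge e^{-4k/\tau},\qquad0\le\log\Lambda\le\frac t\tau,\qquad\frac{2kt}{5\tau}\le\beta<1,$$

*and a chain admissible for $\mathcal D(\tau)$, whose states carry signs $\pm1$, with the following properties. The stationary mean of the sign is $\beta$. If this chain and the reference chain both start in their negative state, then any sequence of $N$ further signs is at least $\frac14\Lambda^{-N}$ times as probable for this chain as for the reference chain.*

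**Proof.** Put $u=1-2/\tau$. By the intermediate value theorem there is a $t\in(0,1)$ such that

$$t=(u/\Lambda)^k,\qquad\text{where }\Lambda=u+(1-u)\sqrt{1+t}.$$

Then $1\le\Lambda\le1+t/\tau$. Put $w=u/\Lambda$. Since $\tau\ge4$, we have $w\ge e^{-4/\tau}$ and $w\ge2/5$. This gives the bounds on $t$ and $\Lambda$.

Let runs of the two signs alternate independently. A negative run has length $l\ge1$ with probability $(1-w)w^{l-1}$. A positive run has length $l$ with probability

$$(1-w)w^{l-1}\,\frac{1+I_{\{l>k\}}}{1+t}.$$

The signs are generated by an irreducible aperiodic chain. It has one negative state, and positive states which record the age of the run up to $k+1$. From a positive state it moves to the negative state with probability at least $(1-w)/2\ge1/\tau$. It stays in the negative state with probability $w\ge1/\tau$. So it is admissible.

The mean run lengths are $M=1/(1-w)\le\tau/2$ and $M+kt/(1+t)$. Since $kt=kw^k\le M$,

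$$\beta=\frac{kt}{2M(1+t)+kt}\ge\frac{kt}{5M}\ge\frac{2kt}{5\tau}.$$

Finally, $\Lambda^2(1-w)^2=(1-u)^2(1+t)$. So a negative run of length $l$ followed by a positive run of length $l'$ has probability at least

$$\frac{(1-w)^2w^{l+l'-2}}{1+t}=\Lambda^{-l-l'}(1-u)^2u^{l+l'-2}.$$

This is $\Lambda^{-l-l'}$ times its reference probability. For an unfinished last pair of runs, the same comparison holds with an extra factor $1/2$, since $1-w\ge1-u$. The total factor is at least $\frac12\Lambda^{-N-1}\ge\frac14\Lambda^{-N}$. Q.E.D.

The *modified noise* uses this chain, with $\mu=(1+\text{sign})/8$. Its mean is $(1+\beta)/8$.

**Proof of Theorem 4.** *Part 1.* Let $v_-<0$ be the value of $v$ for i.i.d. samples of mean $-1/8$. This noise is available with every chain, by taking $\mu$ constant. If $v_+\le0$, combine the reference noise with an arbitrarily small proportion of this one. Lemma 2 then gives $\delta\ge1/8$.

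Now let $v_+>0$, and apply Lemma 3 with $k=\lceil10Q+\tau\rceil$. Then

$$Q\log\Lambda\le\frac\beta4,\qquad\beta\ge\frac25e^{-5}e^{-40Q/\tau}.\tag{5.1}$$

Let $H^+$ be the function (2.2) for the reference noise, and let $H^*,v_*$ belong to the modified noise. By (2.2), Lemma 3 and convexity,

$$H^*(\alpha)\ge H^+(\alpha)-m\log\Lambda\ge H^+_\alpha(v_+)(\alpha-v_+)-m\log\Lambda .$$

By (2.3), the right side is positive when $\alpha>v_+(1+Q\log\Lambda)$. Hence

$$v_*\le v_+(1+\beta/4).\tag{5.2}$$

Put $\kappa=|v_-|/v_+$. There are two cases.

If $\kappa>1-\beta/4$, give weight $(1-\beta/4)/2$ to the modified noise and the rest to the i.i.d. noise of mean $-1/8$. Then (5.2) gives $\bar v<0$, while

$$\bar p=\frac1{16}\Big(\frac\beta2-\frac{\beta^2}4\Big)\ge\frac\beta{64}.$$

If $\kappa\le1-\beta/4$, give weight $(1-\beta/8)/2$ to the reference noise and the rest to the same i.i.d. noise. Then $\bar p=-\beta/64$ and $\bar v\ge v_+\beta^2/64>0$.

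In either case Lemma 2 gives $\delta\ge\beta/64$. With (5.1), this proves (a).

*Part 2.* Let $q(z)=z^m$ and $\epsilon=2e^{-m/\tau}$. The Doeblin condition gives $|P^m\mu-p|\le\epsilon$. The Perron root lies between the least and the greatest of the row sums (4.7), so

$$(\alpha-p-\epsilon)\frac{h(\alpha)}\alpha\le J(\alpha,\mu)\le(\alpha-p+\epsilon)\frac{h(\alpha)}\alpha.\tag{5.3}$$

Thus $|v-p|\le\epsilon$, and $B-\min B\le V-\min V+\epsilon$ on $[0,1]$. Theorem 1 gives $\delta\le\epsilon$.

For the reference noise $p=1/8$, and $m\ge5\tau$ implies $\epsilon\le p/6$. Hence $v_+\ge5p/6$. By the convexity of $\lambda$, (5.3) and (4.6),

$$H_\alpha(v_+)=\lambda_\alpha(v_+)\ge-J(v_+/2)\ge\tfrac16\big(p-\epsilon-v_+/2\big)\ge p/24 .$$

Therefore $Q\le144m/(5p^2)\le2000m$.

For the last assertion, (a) gives $Q\ge(\tau/80)\log(1/\delta)$, and we use (b) with $m=\lceil\tau\log(2/\delta)\rceil$. Q.E.D.

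## 6. Extensions and Comments

**Algorithms with unrestricted memory.** In the potential case of [1], a climb of height $p$ at temperature $\varepsilon$ has probability about $e^{-p/\varepsilon}$. Lemma 3 bounds the number of samples needed to reproduce this law by any method. The algorithm may now depend on time, on position and on its entire past.

**Theorem 5.** *Let $\tau\ge4$ and $0<\varepsilon\le\delta\le10^{-10}$. Let $\mathcal A$ be an event determined by the first $N$ samples and the internal randomization of an arbitrary algorithm; for example, that it passes from 0 to 1. Suppose that*

$$|\varepsilon\log P(\mathcal A)+p|\le\delta$$

*for every test problem in $\mathcal D(\tau)$ with $B(x)=px$, $1/8\le p\le1/4$, and every initial state of its chain. Then*

$$N\ge\frac{\tau\log(1/\delta)}{400\,\varepsilon}.$$

**Proof.** Use Lemma 3 with $k=\lfloor(\tau/8)\log(1/\delta)\rfloor$. Then $k\ge(\tau/10)\log(1/\delta)\ge\tau$ and $t\ge\sqrt\delta$, so $\beta\ge64\delta$.

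Given the signs, $\mathcal A$ has the same conditional probability under the reference noise and the modified noise. Lemma 3 and the hypothesis therefore give

$$\varepsilon N\log\Lambda\ge\frac\beta8-2\delta-\varepsilon\log4\ge\frac\beta{16}\ge\frac{kt}{40\tau}.$$

Since $\log\Lambda\le t/\tau$, we obtain $N\ge k/(40\varepsilon)$. Q.E.D.

Here $N$ includes any samples spent beforehand in learning the noise law.

**Several dimensions.** A rule on $[0,1]^d$ can be given an objective which depends only on $x_1$, with samples $(g_i,0,\dots,0)$. Its first coordinate then has the form (1.2). The lower bounds apply whenever this induced rule satisfies (A2.1)–(A2.4). Theorems 3 and 4(b) have been proved only on an interval.

**Remaining questions.** Theorems 2 and 4 do not cover rules which vary with $n$ or $X_n$, or which can replay chosen values of the noise. The constants have not been optimized. We do not know whether the square in (4.1) can be lowered.
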